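# A Short Solution of the Scalar Quadratic-Gaussian Soft Watermarking Game with Linear Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the zero-sum game of *soft watermarking*, in which a scalar Gaussian watermark is embedded in a Gaussian host and is estimated after an attack, with all distortions measured in mean square. Mıhçak, Akyol, Başar and Langbort solved this game for linear encoders in terms of a root of a cubic. We give a short, self-contained proof of their theorem. A fixed linear decoder turns the estimation error into an affine function of the attacker's own distortion, so one inequality settles the attacker's problem over all admissible attacks. The encoder is left with a product of two monotone factors, and the convexity of the cubic identifies its maximizer. We also make the uniqueness assertions of the theorem precise in the boundary cases.

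## 1 Introduction

In robust watermarking, an encoder hides information in a host signal, an attacker perturbs the marked signal, and a decoder tries to recover what was hidden. Both the encoder and the attacker are limited in the distortion they may introduce.

Since the attacker's interests are opposite to those of the encoder and decoder, the problem is a zero-sum game. For discrete messages the payoff is the rate of reliable transmission. This game was analyzed by Cohen and Lapidoth [1] and by Moulin and O'Sullivan [2], and for parallel Gaussian hosts by Moulin and Mıhçak [3].

In [4], Mıhçak, Akyol, Başar and Langbort introduced *soft* watermarking, where the hidden information is real-valued and the cost is its estimation error. Their main result [4, Theorem 1] gives the minimax parameters in the scalar quadratic-Gaussian case with a linear encoder. The only proof we know of is theirs. Two lemmas first reduce the attacker to Gaussian-affine mappings. The attacker's parameters are then found by successive reformulations and a change of variable. Partial derivatives show that the encoder's constraint is active. Finally, the extrema of a rational function are counted from its limits and its sign pattern on the real line.

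In this paper we prove the same theorem more directly, using three observations:

- With a suitable *fixed* decoder, the cost is a constant plus a multiple of the attack distortion. The attacker's constraint is therefore itself the sharp bound on the cost, and its equality case gives the optimal attack. This replaces both lemmas and the inner optimization of [4].
- The encoder's resulting payoff is a product of two factors that are visibly monotone in the watermark strength, so the encoder spends its whole budget.
- The cubic is strictly convex on the positive axis and nonpositive at the left end of the relevant interval, so it has at most one root in the interior.

Several ingredients are not new. The orthogonal decomposition in Lemma 1 is the classical one for noisy sources [5], and it is also used in [4, Lemma 2]. The optimal attack is the Gaussian test channel of rate-distortion theory, which plays the same role in [1,2]. Parametrizing the encoder by the power of the marked signal follows [1,4], and a similar product of factors occurs in the capacity formula of [1]. The proof below does not rely on any result of these papers.

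Sec. 2 fixes the notation and states the problem. Sec. 3.1 treats the attacker, Sec. 3.2 proves the theorem, and Sec. 3.3 discusses boundary cases, including a small correction to the statement in [4]. Sec. 4 gives numerical examples, and Sec. 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb E$ for expectation and $\mathcal N(0,\sigma^2)$ for the centered Gaussian law of variance $\sigma^2\ge0$. The data of the problem are two variances $\sigma_x^2,\sigma_s^2$ and two budgets $P_E,P_A$, all positive (for zero budgets, see Remark 2). We put

$$
a\triangleq\big(\sigma_s-\sqrt{P_E}\big)^2,\qquad b\triangleq\big(\sigma_s+\sqrt{P_E}\big)^2,\qquad m\triangleq\max(a,P_A).
$$

Thus $a<b$, $\;a+b=2(\sigma_s^2+P_E)$ and $ab=(\sigma_s^2-P_E)^2$.

### 2.2 Problem Definition

The watermark $X\sim\mathcal N(0,\sigma_x^2)$ and the host $S\sim\mathcal N(0,\sigma_s^2)$ are independent. A linear encoder chooses $\alpha,\beta\in\mathbb R$ and outputs

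$$
U=\alpha X+\beta S,\qquad\text{with power}\quad v\triangleq\sigma_u^2=\alpha^2\sigma_x^2+\beta^2\sigma_s^2. \tag{1}
$$

The encoder is *admissible* if

$$
\mathbb E(U-S)^2=v+(1-2\beta)\sigma_s^2\le P_E, \tag{2}
$$

and *tight* if (2) holds with equality.

The attacker knows the encoder and observes only $U$. Its output $Y$ is a random transformation of $U$, conditionally independent of $(X,S)$ given $U$. The attack is *admissible* if

$$
\mathbb E(Y-U)^2\le P_A. \tag{3}
$$

It is *Gaussian-affine* if $Y=\kappa U+Z$, where $\kappa\in\mathbb R$ and $Z\sim\mathcal N(0,\sigma_z^2)$ is independent of $(X,S)$.

The decoder outputs the minimum mean squared error (MMSE) estimate $\mathbb E(X|Y)$. The problem is

$$
\min_{\text{admissible }(\alpha,\beta)}\ \ \max_{\text{admissible attacks}}\ J,\qquad J\triangleq\mathbb E\big[X-\mathbb E(X|Y)\big]^2. \tag{4}
$$

Theorem 1 of [4] concerns Gaussian-affine attacks, and Lemmas 1 and 2 of [4] justify that restriction. We treat the restricted and unrestricted attackers together.

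## 3 Main Results

We use only elementary facts about centered jointly Gaussian variables. If they are uncorrelated, they are independent. Consequently, a linear estimate is the MMSE estimate exactly when its error is uncorrelated with the observation.

### 3.1 On the Optimal Attack Against a Linear Encoder

The following lemma gives the form, the parameters and the cost of an optimal attack at once.

**Lemma 1.** *Fix a linear encoder of power $v$.*

**(a)** *If $v>P_A$, the maximum of $J$ over all admissible attacks is*

$$
J=\sigma_x^2-\frac{\sigma_x^4\alpha^2(v-P_A)}{v^2}. \tag{5}
$$

*It is attained by the Gaussian-affine attack with*

$$
\kappa=1-\frac{P_A}{v},\qquad \sigma_z^2=P_A\kappa. \tag{6}
$$

**(b)** *If $v\le P_A$, the maximum is $\sigma_x^2$. It is attained by $\kappa=0$ with any $\sigma_z^2\in[0,P_A-v]$.*

*In both cases, if $\alpha\neq0$, no other Gaussian-affine attack is optimal.*

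*Proof.* (a) Write $X=cU+W$ with $c\triangleq\alpha\sigma_x^2/v$. Then $W$ is centered, has variance $\sigma_x^2-c^2v$, and is independent of $U$. Since the attacker observes only $U$, the variable $W$ is independent of $(U,Y)$. Hence every admissible attack satisfies

$$
J\ \le\ \mathbb E(X-cY)^2\ =\ \mathbb E W^2+c^2\,\mathbb E(U-Y)^2\ \le\ \sigma_x^2-c^2(v-P_A). \tag{7}
$$

The right side is (5). For a Gaussian-affine attack, the first inequality is an equality exactly when $\mathbb E[(X-cY)Y]=c\,\mathbb E[(U-Y)Y]$ vanishes. So equality holds throughout (7) if, and for $\alpha\ne0$ only if,

$$
\begin{aligned}
\mathbb E[(U-Y)Y]&=\kappa(1-\kappa)v-\sigma_z^2=0,\\
\mathbb E(U-Y)^2&=(1-\kappa)^2v+\sigma_z^2=P_A.
\end{aligned}
$$

The sum of these equations is $(1-\kappa)v=P_A$. Their unique solution is therefore (6), which has $\sigma_z^2>0$ and is admissible.

(b) The estimate $0$ shows that $J\le\sigma_x^2$. For a Gaussian-affine attack, equality holds exactly when $\mathbb E(XY)=\kappa\alpha\sigma_x^2=0$. With $\kappa=0$, the constraint (3) reads $v+\sigma_z^2\le P_A$. □

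### 3.2 Characterization of the Minimax Parameters

The solution is expressed through the cubic of [4],

$$
\begin{aligned}
f(v)&\triangleq v^3-\big[(\sigma_s^2-P_E)^2+2P_A(\sigma_s^2+P_E)\big]v+2P_A(\sigma_s^2-P_E)^2\\
&=v^3-(ab+aP_A+bP_A)\,v+2abP_A .
\end{aligned}\tag{8}
$$

**Theorem 1** (cf. [4, Theorem 1])**.** *Let $\sigma_x^2,\sigma_s^2,P_E,P_A>0$. Whether the maximum is over all admissible attacks or only over the Gaussian-affine ones, the linear-encoder problem (4) has the following solution.*

**(a)** *Let $P_A\le b$. Then $f$ has exactly one root $v^*$ in $[m,b]$, apart from an additional, non-optimal root at the endpoint $a$ when $P_A=a$. An optimal encoder has power $v=v^*$ and parameters*

$$
\beta=\frac{v+\sigma_s^2-P_E}{2\sigma_s^2},\qquad
\alpha=\sqrt{\frac{(b-v)(v-a)}{4\sigma_s^2\sigma_x^2}}. \tag{9}
$$

*An optimal attack against it is (6), and the minimax cost is (5). If $P_A<b$, the optimal parameters $(\alpha,\beta,\kappa,\sigma_z^2)$ are unique up to the sign of $\alpha$.*

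**(b)** *Let $P_A\ge b$. Then every admissible encoder is optimal and has $v\le P_A$, strictly so if $P_A>b$. The attack $\kappa=0$ with any $\sigma_z^2\in[0,P_A-v]$ is optimal, and the minimax cost is $\sigma_x^2$. If $\alpha\ne0$, no other Gaussian-affine attack is optimal.*

*Proof.* **Step 1 (Inner Optimization).** By Lemma 1, for either class of attacks, the worst-case cost of an encoder is $\sigma_x^2$ if $v\le P_A$. Otherwise it is $\sigma_x^2(1-G)$, where

$$
G\triangleq\frac{\alpha^2\sigma_x^2}{v}\Big(1-\frac{P_A}{v}\Big)=\Big(1-\frac{\beta^2\sigma_s^2}{v}\Big)\Big(1-\frac{P_A}{v}\Big). \tag{10}
$$

The triangle inequality in $L^2$ and (2) give $\sqrt v\le\sigma_s+\sqrt{P_E}$, that is, $v\le b$. Part (b) now follows from Lemma 1.

**Step 2 (Outer Optimization).** Equality in (2) is the formula for $\beta$ in (9). With this $\beta$, equation (1) becomes

$$
4\sigma_s^2\sigma_x^2\alpha^2=4\sigma_s^2v-(v+\sigma_s^2-P_E)^2=(b-v)(v-a). \tag{11}
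$$

Thus, up to the sign of $\alpha$, the tight encoders are exactly those given by (9) with $v\in[a,b]$.

Suppose that $P_A<b$. For an encoder with $v>P_A$, increasing $|\alpha|$ with $\beta$ fixed increases $v$, and hence strictly increases the last product in (10). So every admissible encoder with $v>P_A$ is either tight or strictly worse than a tight one. For a tight encoder with $v\in[m,b]$, equations (10) and (11) give $4\sigma_s^2G=F(v)$, where

$$
\begin{aligned}
F(v)&\triangleq\frac{(b-v)(v-a)(v-P_A)}{v^2}\\
&=a+b+P_A-v-\frac{ab+aP_A+bP_A}{v}+\frac{abP_A}{v^2}.
\end{aligned}\tag{12}
$$

The function $F$ vanishes at $m$ and $b$ and is positive between them. In particular, encoders with $v\le P_A$ are not optimal. The optimal encoders are therefore exactly the tight ones whose power maximizes $F$ on $[m,b]$. A maximizer exists. Every maximizer is interior, and is a root of $f$, because (12) gives $F'(v)=-f(v)/v^3$.

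**Step 3 (Uniqueness of the Root).** Substituting in (8), which is symmetric in $a,b,P_A$, we get

$$
f(b)=b(b-a)(b-P_A),\qquad f(m)=-m(b-m)\,|P_A-a|. \tag{13}
$$

Let $P_A<b$. Since $f(m)\le0$ and $f''(v)=6v>0$ for $v>0$, the cubic has at most one root greater than $m$. The maximizer in Step 2 is thus the only root in $(m,b]$. By (13), the remaining point $m$ is a root exactly when $P_A=a$. Together with Lemma 1, this proves (a) for $P_A<b$.

If $P_A=b$, then $[m,b]=\{b\}$ and $f(b)=0$. At $v=b$, formulas (9), (6) and (5) give a tight encoder, $\kappa=\sigma_z^2=0$ and $J=\sigma_x^2$. These are optimal by (b). □

### 3.3 Discussion on the Solution

**Remark 1 (Boundary Cases).** With $v=\sigma_u^2$, formulas (8), (9), (6) and (5) are equations (21)–(26) of [4]. Our statement differs from the original only in making three exceptions to uniqueness explicit.

1. In [4], the root is said to be unique in the closed interval $[m,b]$. By (13), this fails when $P_A=a$; see Sec. 4 for an example. The extra root gives $\alpha=0$ and must be discarded.
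2. When $P_A=b$, the encoder (9) is optimal, but so is every other admissible encoder.
3. In part (b), an encoder with $\alpha=0$ sends nothing about $X$, so every admissible attack against it is optimal.

**Remark 2 (Zero Budgets).** If $P_E=0$, the only admissible encoder is $U=S$ and the cost is $\sigma_x^2$, in agreement with the formulas. If $P_A=0$ and $0<a<b$, the same proof shows that the formulas give an optimal system, although $G$ is then only nondecreasing in $|\alpha|$. If $P_A=a=0$, then $f(v)=v^3$ has no positive root, so this case must be excluded from the statement in [4] as well.

**Remark 3 (Order of Play).** The decoder $cY$ in (7) does not depend on the attack, and neither does the decoder $0$ in Lemma 1(b). Hence the value of (4) is unchanged if the decoder must be announced before the attacker moves. For linear encoders, this gives the interchange of minimum and maximum that is obtained in [4, Sec. 2.2] from an infinite-dimensional minimax theorem.

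## 4 Numerical Results

Take $\sigma_s^2=4$ and $P_E=1$. Then $a=1$, $b=9$ and $f(v)=v^3-(9+10P_A)v+18P_A$. Table 1 lists instances that can be checked by hand.

| $P_A$ | $v^*$ | $\beta$ | $\alpha^2\sigma_x^2$ | $\kappa$ | $J/\sigma_x^2$ |
|---|---|---|---|---|---|
| $14/11$ | $4$ | $7/8$ | $15/16$ | $15/22$ | $1183/1408$ |
| $5/2$ | $5$ | $1$ | $1$ | $1/2$ | $9/10$ |
| $27/7$ | $6$ | $9/8$ | $15/16$ | $5/14$ | $423/448$ |
| $9$ | $9$ | $3/2$ | $0$ | $0$ | $1$ |

**Table 1.** Optimal parameters and cost for $\sigma_s^2=4$ and $P_E=1$.

The choice $P_A=1$ exhibits the first exception in Remark 1. Here $f(v)=(v-1)(v^2+v-18)$ has the two roots $1$ and $(\sqrt{73}-1)/2$ in $[1,9]$, and only the second is optimal.

## 5 Conclusions

We have given a short proof of the minimax characterization in [4] for scalar quadratic-Gaussian soft watermarking with a linear encoder. The attacker's side reduces to inequality (7) and its equality case. The encoder's side reduces to the monotonicity of (10), one derivative, and the convexity of the cubic. As in [4], the resulting cost is an upper bound for the game with arbitrary encoders, which we have not addressed.
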